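# Approximation of $k$-Continuous Functions by Functions of Fewer Variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\nu$ be the uniform probability measure over $\{0,1\}^m$. A *cylinder* is a set $C$ obtained by prescribing the values of some coordinates. These coordinates form its *base* $B(C)$, and $C$ is a *$k$-cylinder* if $|B(C)|=k$. (If $k\le m$, a cylinder with a smaller base is a union of $k$-cylinders.) Following Ehrenfeucht and Mycielski [1], we call a function $f$ with domain $X\subseteq\{0,1\}^m$ *regular $k$-continuous* if every set $f^{-1}\{c\}$ is a union of $k$-cylinders. For $X=\{0,1\}^m$ this means that $f$ has certificate complexity at most $k$. Let $\mu$ be the uniform probability measure over $X$.

Two facts about such functions are proved in [1]. First, about $4^k(k\log m+\log(1/p))$ random examples suffice to estimate $f(x)$ with probability of error at most $p$. Second, the largest number of variables on which a two-valued $f$ can depend is $4^k$, up to a power of $k$ (see also [9], [10]).

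The first fact tolerates an error and the second does not. We ask *how many variables are needed if $f$ has to be reproduced only outside a set of measure $p$.* The extremal functions of [1] say nothing about this for fixed $p$, since they consult all but $O(k)$ of their variables only on a set of measure $O(k^{-1/2})$. Decision trees of depth $k$ have fewer than $2^k$ variables. So the rate of growth might be $2^k$, or $4^k$, or something in between.

Let $\operatorname{ess}(f,p)$ be the least size of a set $J$ of coordinates such that $\mu\{f\ne g\}\le p$ for some $g$ which is a function of the coordinates in $J$ alone. We take the supremum of $\operatorname{ess}(f,p)$, with $m$ arbitrary, over three classes:

- $\varphi(k,p)$, over the regular $k$-continuous functions;
- $\varphi_0(k,p)$, over those among them whose domain is the whole cube;
- $\psi(k,p)$, over the characteristic functions, on the whole cube, of unions of $k$-cylinders, i.e., over disjunctive normal forms of width $k$.

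**Theorem 1.** *There is an absolute constant $k_0$ such that, if $k\ge k_0$ and $32k^{-1/2}\le p\le 1/4000$, then*

$$4^{(1-2000p)k}\le\varphi(k,p)\le 4^{(1-p/128)k},$$

$$4^{(1-2000p)k}\le\psi(k,p)\le 4^{(1-p/128)k},$$

$$2^{(4/3)(1-2000p)k}\le\varphi_0(k,p)\le 4^{(1-p/128)k}.$$

*The upper estimates hold also for $1/4000<p\le1$. The lower ones are obtained with two-valued functions.*

Thus $\varphi(k,p)$ and $\psi(k,p)$ are both $4^{(1-\Theta(p))k}$. Every fixed error lowers the base below 4, but only by an amount proportional to the error. For $\varphi_0$ we show that the base exceeds 2 when $p$ is small, but we do not determine it. The numerical constants have not been optimized.

The best earlier estimate of $\psi$ that we know is that of Lovett, Wu and Zhang [5]. For fixed $p$ it is $2^{O(k)}$, with the constant in the exponent left unspecified (see Remark 2).

Sections 2 and 3 contain the upper estimates. The idea is to delete coordinates gradually and at random, together with all cylinders which use them. Dependence on rarely used variables survives this process for a long time, and while it survives the union of the remaining cylinders must keep losing measure. Section 4 contains the constructions. They also show that no learning rule can replace the base 4 in the sample size of [1] by a smaller constant valid for all $p$ (Theorem 13).

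## 2. General Lemmas

For $S\subseteq\{1,\dots,m\}$ a cylinder $C$ will be called *$S$-free* if $B(C)\cap S=\varnothing$. If $Y$ is the union of a given finite family of cylinders, $Y_S$ denotes the union of the $S$-free ones. The symbols $P_\alpha$ and $E_\alpha$ refer to a random set $S$ containing each coordinate independently with probability $\alpha$, where $0\le\alpha<1$.

**Lemma 2.** *Let $r=1-\log_2(1+\alpha)$. For every finite family of cylinders with union $Y$,*

$$E_\alpha(1-\nu(Y_S))\ge(1-\nu(Y))^r .$$

*Proof.* We use induction on $m$. For $m=0$ the two sides are equal.

Let $m>0$. For $b=0,1$ let $\mathbf F_b$ be the family of nonempty sections of our cylinders by $x_m=b$. Let $\mathbf F_*$ consist of the sections of those cylinders whose bases do not contain $m$. Let $a_0,a_1,a_*$ be the measures of the parts of $\{0,1\}^{m-1}$ left uncovered by these three families. Then $a_0,a_1\le a_*$, and we may suppose $a_*>0$.

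The left side of the lemma is the probability that a random $x$ lies in no $S$-free cylinder. Put $u=(1-\alpha)/2$. We distinguish the cases ($m\notin S$, $x_m=0$), ($m\notin S$, $x_m=1$) and $m\in S$. By the inductive assumption the probability is at least $ua_0^r+ua_1^r+\alpha a_*^r$. With $t_b=(a_b/a_*)^r$ it remains to show that

$$\left(\frac{t_0^{1/r}+t_1^{1/r}}2\right)^r\le u(t_0+t_1)+\alpha\qquad(0\le t_0,t_1\le1).$$

The left side is convex, since $0<r\le1$, and the right side is affine. So it is enough to check the corners of the square. At $(0,0)$ the inequality is clear. At the other corners it is an equality, since $u+\alpha=2^{-r}$ and $2u+\alpha=1$. Q.E.D.

Given a sequence of cylinders $D_1,D_2,\dots$, the *cell* of $D_i$ is the set $A_i=D_i\setminus\bigcup_{j<i}D_j$. Let $A_i(S)$ be the set of those $x$ for which $D_i$ is the first $S$-free term of the sequence containing $x$. For each $S$ the sets $A_i(S)$ are disjoint. For $0<\eta<1$ we put

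$$\kappa(\alpha,\eta)=(1-\alpha^2)^k(1+\alpha)^{-\eta k}.$$

**Lemma 3.** *If $D_i$ is a $k$-cylinder and $\nu(A_i)\le2^{-(2-\eta)k}$, then*

$$E_\alpha\nu(A_i(S))\ge\kappa(\alpha,\eta)\,\nu(A_i).$$

*Proof.* We may suppose $A_i\neq\varnothing$. The cylinder $D_i$ is $S$-free with probability $(1-\alpha)^k$. Under this condition we apply Lemma 2 in the cube $D_i$ to the nonempty sets $D_j\cap D_i$ with $j<i$. This gives

$$E_\alpha\nu(A_i(S))\ge(1-\alpha)^k2^{-k}(2^k\nu(A_i))^r=(1-\alpha)^k\nu(A_i)\,(2^k\nu(A_i))^{r-1}.$$

The last factor is at least $2^{(1-\eta)k(1-r)}=(1+\alpha)^{(1-\eta)k}$. Q.E.D.

From now until Theorem 7, $C_1,\dots,C_M$ is a sequence of $k$-cylinders with union $Y$ and cells $A_1,\dots,A_M$.

Let $J$ be a set of coordinates and $w$ an assignment of values to the coordinates outside $J$. By $x^w$ we denote the point which agrees with $x$ in $J$ and with $w$ outside $J$. For $Z\subseteq\{0,1\}^m$ we put

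$$d_J(Z)=\text{Probability}\,\{x\in Z\text{ and }x^w\notin Z\},$$

where $x$ and $w$ are independent and uniform.

**Lemma 4.** *Suppose that $B(C_i)\subseteq J$ whenever $\nu(A_i)>2^{-(2-\eta)k}$. Then*

$$E_\alpha d_J(Y_S)\ge\kappa(\alpha,\eta)\,d_J(Y).$$

*Proof.* Fix $w$. The set $C_j^w=\{x:x^w\in C_j\}$ is either empty or a cylinder with base $B(C_j)\cap J$. Form a longer sequence by listing first all nonempty $C_j^w$ and then $C_1,\dots,C_M$. In this sequence the cell of $C_i$ is

$$A_i^w=\{x\in A_i:x^w\notin Y\}.$$

If $B(C_i)\subseteq J$ this set is empty, and otherwise its measure is at most $2^{-(2-\eta)k}$. Hence Lemma 3 applies to every $A_i^w$.

If $x\in A_i^w(S)$ then $x\in Y_S$. Also $x^w\notin Y_S$. Indeed, if $x^w$ belonged to an $S$-free $C_j$, then $x$ would belong to $C_j^w$, which is $S$-free and precedes $C_i$. Therefore

$$E_\alpha\nu\{x\in Y_S:x^w\notin Y_S\}\ge\sum_iE_\alpha\nu(A_i^w(S))\ge\kappa(\alpha,\eta)\,\nu\{x\in Y:x^w\notin Y\}.$$

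Now we average over $w$. Q.E.D.

The next lemma says that, for a given $x$, the first $S$-free cylinder containing $x$ can nearly always be found in a short list which does not depend on $S$. For $k\ge2$ we put

$$K=(1-k^{-1/4})^{-k},\qquad\Lambda=k^3K^2 .$$

Notice that $\Lambda=\exp O(k^{3/4})$.

**Lemma 5.** *For every $x\in Y$ there is a set $\Pi(x)$ of at most $\Lambda$ coordinates such that, for all $\alpha\le k^{-1/2}$,*

$$P_\alpha\{x\in A_i(S)\text{ for some }i\text{ with }B(C_i)\not\subseteq\Pi(x)\}\le k^{-2}.$$

*Proof.* We consider only indices of cylinders containing $x$. Let $q_i(\alpha)$ be the probability that $S\setminus B(C_i)$ meets $B(C_j)$ for all such indices $j<i$. Then

$$P_\alpha\{x\in A_i(S)\}=(1-\alpha)^kq_i(\alpha).$$

Put $t_i=q_i(k^{-1/4})$. The events on the left are disjoint, so $\sum t_i\le K$.

The event defining $q_i$ is preserved when $S$ is enlarged. A random set of density $k^{-1/2}$ is the intersection of two independent random sets of density $k^{-1/4}$. Hence $q_i(\alpha)\le q_i(k^{-1/2})\le t_i^2$.

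Let $\Pi(x)$ be the union of the bases $B(C_i)$ for which $t_i\ge1/(k^2K)$. There are at most $k^2K^2$ such indices. The sum of $t_i^2$ over the other indices is at most $k^{-2}$. Q.E.D.

*Remark 1.* When all prescribed values are 1, Lemma 2 is the classical inequality $P_{t^\gamma}(A)\le P_t(A)^\gamma$, $\gamma\ge1$, for increasing events (see [4, Chapter 2]). The idea of retaining the cylinders with large cells, and of studying the cells through a random restriction, comes from [5] and [6].

## 3. Approximation over $\{0,1\}^m$

For $Z\subseteq\{0,1\}^m$ and a set $U$ of coordinates, let $\hat Z(U)$ be the Fourier–Walsh coefficient of the characteristic function of $Z$. Parseval's identity gives

$$d_J(Z)=\sum_{U\not\subseteq J}\hat Z(U)^2. \tag{1}$$

In particular $d_J(Z)$ does not increase when $J$ is enlarged. We shall use Bonami's hypercontractive inequality in the form

$$\sum_U3^{-|U|}\hat Z(U)^2\le\nu(Z)^{3/2} \tag{2}$$

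(see [7, Chapter 9]).

Let $\partial_vZ$ be the set of points of $Z$ which leave $Z$ when their $v$th coordinate is changed. The set $Z\setminus\partial_vZ$ is invariant under this change. From this, and from Parseval's identity, we get

$$\hat Z(U)=\widehat{\partial_vZ}(U)\quad\text{if }v\in U,\qquad\sum_{U\ni v}\hat Z(U)^2=\tfrac12\nu(\partial_vZ). \tag{3}$$

The division into high and low degrees in the next proof is that of Friedgut [2]. The additional difficulty is that one set $J$ must serve for the whole random family $Y_S$, and this is what Lemma 5 is for.

**Lemma 6.** *If $k$ exceeds an absolute constant, there is a set $J_1$ with $|J_1|\le2^{3k/2}\nu(Y)$ such that, for every $J\supseteq J_1$,*

$$\int_0^{k^{-1/2}}E_\alpha d_J(Y_S)\,d\alpha\le\frac3k\,\nu(Y).$$

*Proof.* Let $H_v=\{x\in Y:v\in\Pi(x)\}$, so that $\sum_v\nu(H_v)\le\Lambda\nu(Y)$. We put

$$J_1=\{v:\nu(H_v)>2^{-k}\}.$$

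Then $|J_1|\le2^k\Lambda\nu(Y)\le2^{3k/2}\nu(Y)$ for large $k$. We divide the sum (1) for $Z=Y_S$ into the part $\Sigma'$ with $|U|>k/4$ and the part $\Sigma''$ with $|U|\le k/4$.

By (3),

$$\Sigma'\le\frac4k\sum_U|U|\,\widehat{Y_S}(U)^2=\frac2k\sum_v\nu(\partial_vY_S).$$

If $x\in\partial_vY_S$, then $v$ is in the base of every $S$-free $C_i$ containing $x$. Hence $\partial_vY_S\subseteq Y_{S\setminus\{v\}}\setminus Y_{S\cup\{v\}}$. Differentiation of the product measure (the Margulis–Russo formula) gives

$$-\frac d{d\alpha}E_\alpha\nu(Y_S)=\sum_vE_\alpha\big(\nu(Y_{S\setminus\{v\}})-\nu(Y_{S\cup\{v\}})\big)\ge\sum_vE_\alpha\nu(\partial_vY_S).$$

Since $E_0\nu(Y_S)=\nu(Y)$, it follows that

$$\int_0^{k^{-1/2}}E_\alpha\Sigma'\,d\alpha\le\frac2k\,\nu(Y). \tag{4}$$

Every $U$ occurring in $\Sigma''$ contains some $v\notin J$. We use the first part of (3) and split $\partial_vY_S$ into its parts inside and outside $H_v$. Applying (2) to the former and Parseval's identity to the latter, we get

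$$\Sigma''\le2\cdot3^{k/4}\sum_{v\notin J}\nu(H_v)^{3/2}+2\sum_v\nu(\partial_vY_S\setminus H_v).$$

Since $\nu(H_v)\le2^{-k}$ for $v\notin J$, the first term is at most $2(3/4)^{k/4}\Lambda\nu(Y)$. For large $k$ this is at most $\nu(Y)/k$.

If $x\in\partial_vY_S\setminus H_v$, then $v$ lies in the base of the first $S$-free cylinder containing $x$, and $v\notin\Pi(x)$. So the event of Lemma 5 occurs, and for given $x$ and $S$ there are at most $k$ such $v$. Hence the second term has expectation at most $2\nu(Y)/k$.

Thus $E_\alpha\Sigma''\le3\nu(Y)/k$ throughout an interval of length $k^{-1/2}\le1/3$. Together with (4) this proves the lemma. Q.E.D.

**Theorem 7.** *Let $k\ge k_0$ and $32k^{-1/2}\le p\le1$. For every union $Y$ of $k$-cylinders there is a set $J$ such that*

$$|J|\le4^{(1-p/128)k}\,\nu(Y)\qquad\text{and}\qquad d_J(Y)\le\tfrac12p\,\nu(Y).$$

*Proof.* Put $\eta=p/32$, so that $k^{-1/2}\le\eta\le1/32$. Let $J$ be the union of $J_1$ and of all $B(C_i)$ with $\nu(A_i)>2^{-(2-\eta)k}$. The cells are disjoint subsets of $Y$, and $\eta k\ge k^{1/2}$. Hence for large $k$

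$$|J|\le\big(k2^{(2-\eta)k}+2^{3k/2}\big)\nu(Y)\le2^{(2-\eta/2)k}\nu(Y),$$

which is the first inequality.

Let $\alpha_0=1/(2\eta k)$, so that $\alpha_0\le\frac12k^{-1/2}$. For $\alpha\le\alpha_0$ we have

$$\kappa(\alpha,\eta)\ge(1-k\alpha^2)e^{-\eta k\alpha}\ge\tfrac34e^{-1/2}\ge\tfrac38 .$$

By Lemmas 4 and 6, $\frac38\alpha_0d_J(Y)\le3\nu(Y)/k$. That is, $d_J(Y)\le16\eta\,\nu(Y)$. Q.E.D.

**Corollary 8.** *Let $k$ and $p$ be as in Theorem 7. In each of the following statements $J$ can be chosen with $|J|\le4^{(1-p/128)k}$.*

(i) *For every union $Y$ of $k$-cylinders there are $J$ and $w$ such that $Y$ and $\{x:x^w\in Y\}$ differ by a set of measure at most $p\,\nu(Y)$.*

(ii) *For every regular $k$-continuous $f$, with any range, there are $J$ and $w$ such that $x^w\in X$ and $f(x^w)=f(x)$ for all $x\in X$ outside a set of $\mu$-measure at most $p/2$.*

*Proof.* (i) The pairs $(x,x^w)$ and $(x^w,x)$ have the same distribution. So the mean over $w$ of the measure of the symmetric difference is $2d_J(Y)$.

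(ii) Apply Theorem 7 to each $f^{-1}\{c\}$ and let $J$ be the union of the sets obtained. The measures of the sets $f^{-1}\{c\}$ add up to $\nu(X)\le1$, so $J$ has the required size. The mean over $w$ of the $\nu$-measure of the exceptional set is $\sum_cd_J(f^{-1}\{c\})\le p\,\nu(X)/2$. Q.E.D.

This proves the upper estimates of Theorem 1. The approximating function is obtained simply by substituting constants for the variables outside $J$.

*Remark 2.* Friedgut's theorem [2] gives $\psi(k,p)\le2^{O(k/p)}$. The later estimates are $(k\log(1/p))^{O(k)}$ in [3], $(1/p)^{O(k)}$ in [6], and $(2+k^{-1}\log(1/p))^{O(k)}$ in [5]. These three also cover very small $p$, which we do not treat. They bound the absolute error, whereas Corollary 8(i) bounds the error relative to $\nu(Y)$, which may be as small as $2^{-k}$.

In [3], [5] and [6] one first reduces the number of cylinders and then counts $k$ variables for each. This cannot give a base below 4. For a fixed small error, the majority function on $2k$ variables requires $4^{k-o(k)}$ $k$-cylinders, as observed by Servedio (see [3]).

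## 4. $k$-Continuous Functions with Many Essential Variables

All our examples have the addressing form used in [1, Proposition 17]. A *scheme* consists of sets $\varnothing\ne A\subseteq Z\subseteq\{0,1\}^s$ and a function $b:Z\setminus A\to\{0,1\}$. Its *density* is $a=|A|/|Z|$. For $\theta:A\to\{1,\dots,t\}$ we define $f_\theta$ over $X=Z\times\{0,1\}^t$ by

$$f_\theta(z,y)=\begin{cases}y_{\theta(z)}&\text{if }z\in A,\\ b(z)&\text{if }z\in Z\setminus A.\end{cases}$$

We call $z$ the *address* of $(z,y)$.

A *rule with $n$ examples* is any procedure, possibly randomized and depending on $X$, which estimates $f(x)$ from $x$ and from $n$ points given together with their values. The $n+1$ points are chosen independently according to $\mu$.

**Lemma 9.** (i) *If $\theta$ is one-to-one and $p\le a/4$, then $\operatorname{ess}(f_\theta,p)\ge|A|/2$.*

(ii) *If $t\ge3$ and $n\le\frac12|Z|\lfloor\log_2(t-1)\rfloor$, then every rule with $n$ examples errs, for some $f_\theta$, with probability greater than $a/32$.*

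*Proof.* (i) If $|J|<|A|/2$, then for more than half of the $z\in A$ the variable $y_{\theta(z)}$ is outside $J$. A function of the variables in $J$ is wrong on at least half of the points with such an address.

(ii) Choose $\theta$ uniformly at random and put $q=\lfloor\log_2(t-1)\rfloor$. Suppose that the point to be estimated has address $z\in A$, which happens with probability $a$. The number $j$ of examples with address $z$ has mean at most $q/2$. So $j\le q$ with probability at least $1/2$.

Let $T$ be the set of indices $i$ such that $y_i$ equals the given value in each of these $j$ examples. Given $j$, each of the $t-1\ge2^q$ indices other than $\theta(z)$ belongs to $T$ independently with probability $2^{-j}$. Hence, if $j\le q$, then $|T|\ge2$ with probability at least $1-1/e>1/2$.

Given the examples, $\theta(z)$ is uniform over $T$. Let $\gamma$ be the proportion of $i\in T$ with $y_i=1$ at the point to be estimated. The rule errs with conditional probability at least $\min(\gamma,1-\gamma)\ge\gamma(1-\gamma)$. The mean of $\gamma(1-\gamma)$ over $y$ is $(1-1/|T|)/4$, which is at least $1/8$ if $|T|\ge2$. Multiplying the four factors we get (ii). Q.E.D.

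It remains to find schemes in which both $|A|$ and $a$ are large. In [1], $A$ is the middle layer of the cube $Z$, and the density is only of order $k^{-1/2}$. We shall spend a few more coordinates in each cylinder in order to make $Z$ thin out geometrically on both sides of that layer. The random family used for this is of the kind introduced by Talagrand [8].

**Proposition 10.** *For $1\le l\le h$ there is a scheme with $s=2h$,*

$$|A|\ge\frac18\binom{2h}h\qquad\text{and}\qquad a\ge\frac l{8h},$$

*for which every $f_\theta$ is regular $(h+l+1)$-continuous.*

*Proof.* We identify addresses with subsets of $\{1,\dots,2h\}$ and put $N=\binom{2h}h$. Let $\mathbf G$ contain each $l$-element set independently with probability $1/\binom hl$. Let $A$ consist of those $h$-element sets $z$ for which there are $G_0(z),G_1(z)\in\mathbf G$ with $G_0(z)\subseteq z$ and $G_1(z)\cap z=\varnothing$. The two requirements are independent, so

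$$E|A|\ge(1-1/e)^2N\ge\tfrac38N .$$

For $z\in A$ we fix such sets and form two $(h+l)$-cylinders

$$Q_0(z)=\{z':G_0(z)\subseteq z'\subseteq z\},\qquad Q_1(z)=\{z':z\subseteq z',\ z'\cap G_1(z)=\varnothing\}.$$

Let $Z$ be the union of all of them. The $h$-element members of $Z$ are exactly those of $A$. We put $b(z')=0$ if $|z'|<h$ and $b(z')=1$ if $|z'|>h$.

For $c=0,1$ we have $b=c$ on $Q_c(z)\setminus\{z\}$. Hence $f_\theta=c$ on each cylinder obtained from $Q_c(z)\times\{0,1\}^t$ by adding one condition of either of the following kinds: that $y_{\theta(z)}=c$, or that a specified free coordinate of the address differ from that of $z$. These $(h+l+1)$-cylinders cover $f_\theta^{-1}\{c\}$. So $f_\theta$ is regular $(h+l+1)$-continuous.

A set of size $h-j$ can belong to $Z$ only if it includes a member of $\mathbf G$, and a set of size $h+j$ only if its complement does. Each of these events has probability at most

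$$\binom{h-j}l\Big/\binom hl\le(1-l/h)^j .$$

Every layer has at most $N$ elements, and therefore

$$E|Z|\le N\Big(1+2\sum_{j\ge1}(1-l/h)^j\Big)\le\frac{2h}lN .$$

Thus $|A|-(l/8h)|Z|$ has expectation at least $N/8$. Any $\mathbf G$ for which it is at least $N/8$ gives both inequalities. Q.E.D.

When $Z$ must be a whole cube, we replace the middle layer by a level set of the distance from a random code. Below, $\operatorname{dist}$ is the Hamming distance.

**Lemma 11.** *Let $0<\delta<1$, $\rho=\lfloor(1-\delta)s/2\rfloor$, and let $L$ be an integer with $1\le L\le\rho$. There is a set $\Gamma\subseteq\{0,1\}^s$ such that*

$$\nu\{z:\rho-L<\operatorname{dist}(z,\Gamma)\le\rho\}\ge\big(1-(1-\delta)^L\big)/e .$$

*Proof.* Let $V_j$ be the number of points in a ball of radius $j$. For $1\le j\le\rho$ we have $\binom s{j-1}\le(1-\delta)\binom sj$, and hence $V_{j-1}\le(1-\delta)V_j$.

Put each point into $\Gamma$ independently with probability $1/V_\rho$. For a given $z$, consider the event that exactly one point of $\Gamma$ lies within distance $\rho$ of $z$, and that this point is farther than $\rho-L$. Its probability is

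$$\frac{V_\rho-V_{\rho-L}}{V_\rho}\Big(1-\frac1{V_\rho}\Big)^{V_\rho-1}\ge\big(1-(1-\delta)^L\big)/e .$$

Now we average over $z$. Q.E.D.

**Proposition 12.** *Let $\delta$ and $\rho$ be as in Lemma 11, with $\rho\ge2/\delta$.*

(i) *There is a scheme with $Z=\{0,1\}^s$ and $a\ge\delta/3$ for which every $f_\theta^{-1}\{1\}$ is a union of cylinders with bases of size at most $s-\rho+1$.*

(ii) *There is a scheme with $Z=\{0,1\}^{2s}$ and $a\ge\delta/50$ for which every $f_\theta^{-1}\{0\}$ and every $f_\theta^{-1}\{1\}$ is a union of cylinders with bases of size at most $2s-\rho+2/\delta$.*

*Proof.* Suppose that $\operatorname{dist}(z,\Gamma)\le j\le s$. Choose $j$ coordinates including all those in which $z$ differs from a nearest point of $\Gamma$. Let $Q(z,j)$ be the $(s-j)$-cylinder through $z$ in which these coordinates are free. All its points are within distance $j$ of $\Gamma$. If $\operatorname{dist}(z,\Gamma)=j$, then all its points other than $z$ are within distance $j-1$.

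(i) Take $\Gamma$ from Lemma 11 with $L=1$. Let $A=\{z:\operatorname{dist}(z,\Gamma)=\rho\}$, and let $b(z)=1$ iff $\operatorname{dist}(z,\Gamma)<\rho$. Then $a\ge\delta/e$. A point of $f_\theta^{-1}\{1\}$ with address $z\notin A$ is covered by $Q(z,\rho-1)\times\{0,1\}^t$. One with address $z\in A$ is covered by $Q(z,\rho)\times\{y:y_{\theta(z)}=1\}$. On both cylinders $f_\theta=1$.

(ii) Take $\Gamma$ from Lemma 11 with $L=\lceil1/\delta\rceil\le2/\delta$. Let $\tau(z)$ be the point of the interval $[\rho-L,\rho+1]$ nearest to $\operatorname{dist}(z,\Gamma)$. The addresses are now pairs $(z,z')$. We put

$$A=\{(z,z'):\rho-L<\tau(z)=\tau(z')\le\rho\},$$

and, outside $A$, $b(z,z')=1$ iff $\tau(z)<\tau(z')$. The $L$ level sets of $\tau$ involved in $A$ have total measure at least $(1-1/e)/e>1/5$. By the Cauchy–Schwarz inequality, $a\ge1/(25L)\ge\delta/50$.

Through each point $(z,z',y)$ we now find a cylinder on which $f_\theta$ is constant.

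1. If $j=\tau(z)<\tau(z')$, fix $z'$ and let the first component run over $Q(z,j)$. The value is 1, and $j\ge\rho-L$. The case $\tau(z)>\tau(z')$ is symmetric, with value 0.
2. If $\tau(z)=\tau(z')=\rho+1$, fix $z$ alone. The value is 0.
3. If $\tau(z)=\tau(z')=\rho-L$, fix $z$ and let the second component run over $Q(z',\rho-L)$. The value is 0.
4. If $(z,z')\in A$, let $j=\tau(z)$, so that $j\ge\rho-L+1$, and fix $y_{\theta(z,z')}$. If this bit is 1, fix $z'$ and let the first component run over $Q(z,j)$. If it is 0, fix $z$ and let the second component run over $Q(z',j)$.

In each case at most $2s-\rho+L$ coordinates are prescribed. Q.E.D.

Now we complete the proof of Theorem 1. Let $32k^{-1/2}\le p\le1/4000$ and let $k$ be large.

For $\varphi$ we use Proposition 10 with $l=\lceil256pk\rceil$ and $h=k-1-l$. Then $l\le h$ and

$$|A|\ge\frac{4^h}{8(2h+1)}\ge\frac{4^{(1-256p)k}}{256k}.$$

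For $\psi$ we use Proposition 12(i) with $\delta=100p$ and $s=\lfloor2(1-\delta)k\rfloor$. The bases have size at most $(1+\delta)s/2+2\le(1-\delta^2)k+2\le k$, and

$$|A|\ge16p\cdot4^{(1-100p)k}.$$

For $\varphi_0$ we use Proposition 12(ii) with $\delta=1600p$ and $s=\lfloor2(1-\delta)k/3\rfloor$. The bases have size at most $(3+\delta)s/2+3/\delta\le(1-2\delta/3)k+3/\delta\le k$, and

$$|A|\ge8p\cdot2^{(4/3)(1-1600p)k}.$$

In the last two cases we used $\delta^2k\ge5$. The condition $\rho\ge2/\delta$ holds there because $2/\delta\le k^{1/2}$ while $\rho$ is of order $k$.

In all three cases $a\ge32p$, and the address has at most $2k$ coordinates. Since $pk\ge32k^{1/2}$, we have for large $k$

$$\tfrac14|A|\ge\begin{cases}4^{(1-2000p)k}&\text{in the first two cases},\\ 2^{(4/3)(1-2000p)k}&\text{in the third}.\end{cases} \tag{5}$$

Take $t\ge\max(k,|A|)$ and $\theta$ one-to-one. The lower estimates of Theorem 1 follow from (5) and Lemma 9(i). Q.E.D.

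**Theorem 13.** *Let $k\ge k_0$, $32k^{-1/2}\le p\le1/4000$ and $m\ge4k$. There is a union $X\subseteq\{0,1\}^m$ of $k$-cylinders with the following property. If a rule with $n$ examples has probability of error at most $p$ for every two-valued regular $k$-continuous function with domain $X$, then*

$$n\ge4^{(1-2000p)k}\log_2m .$$

*The same estimate holds for disjunctive normal forms of width $k$ over $\{0,1\}^m$. For two-valued regular $k$-continuous functions with domain $\{0,1\}^m$ one needs*

$$n\ge2^{(4/3)(1-2000p)k}\log_2m .$$

*Proof.* We use the three schemes above, with $t$ equal to the number of coordinates outside the address. Then $t\ge m/2$, and so $\lfloor\log_2(t-1)\rfloor\ge\frac12\log_2m$ for large $k$. Since $a\ge32p$, Lemma 9(ii) gives $n>\frac14|A|\log_2m$. Now apply (5). Q.E.D.

*Remark 3.* In [1, Remark 2] it is suggested that some functions may need far fewer examples than the general estimate requires. Theorem 13 shows that for the class as a whole the base 4 cannot be lowered uniformly in $p$, and that the factor $\log m$ cannot be removed. This is so even if $X$ is known and computation is unrestricted.

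*Remark 4.* The lower limit on $p$ in Theorem 1 has the right order. The function of [1, Proposition 17] comes from a scheme over a whole cube with $|A|=\binom{2k-2}{k-1}$ and $a\ge\frac12k^{-1/2}$. By Lemma 9(i), for $p=\frac18k^{-1/2}$ all three of $\varphi$, $\varphi_0$ and $\psi$ are at least $\frac12\binom{2k-2}{k-1}$. For large $k$ this exceeds $4^{(1-cp)k}$, whatever the constant $c>0$.

*Problem.* Determine $\lim_{p\to0}\limsup_{k\to\infty}\varphi_0(k,p)^{1/k}$. By Theorem 1 it lies between $2^{4/3}$ and 4. Any value below 4 would separate $\varphi_0(k,p)$ from $\varphi(k,p)$ exponentially. Whether the two-valued versions of these quantities ever differ when no error is allowed is asked in [1].

*Problem.* For fixed $p$, do $4^{(1-cp)k}\log m$ examples suffice, with an absolute constant $c>0$? Corollary 8 gives this saving for the number of variables. We have not proved it for the number of examples.
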